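# On the Global Speed of One-Point Methods for Solving Polynomial Equations with Real Roots

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast a one-point method using $f,f',\dots,f^{(k)}$ can converge, from every real starting point, on polynomials of degree $d$ whose zeros are all real. Methods are invariant under shifts and scalings, may depend on $d$, and run in exact arithmetic. The known step counts grow at least like $d^{1/k}$. For every $k\ge3$ we derive an everywhere convergent method, of order $k+1$ at simple zeros, that is allowed to jump over zeros. When the zeros and the starting point lie in $[-1,1]$, it reaches accuracy $\varepsilon$ in $O(k^2d^{12/(k(k+2))}\log(kd/\varepsilon))$ steps. For fixed $k\ge11$, this beats by a power of $d$ every method that never jumps over a zero. Conversely, for fixed $k$, every algebraic formula of bounded size, with branching allowed, needs $d^{2/(k(k+1))-o(1)}$ steps in the worst case to reach accuracy $1/d$. The best exponent for such formulas is therefore of order $1/k^2$. Finally, every method $x-V(ff''/f'^2)f/f'$ with $V$ continuous on $[0,1)$ needs at least order $\sqrt d$ steps in the worst case. It needs at least order $d$ steps if $V$ is also a fixed rational function, as in the super-Halley family.**

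***Index Terms*—Nonlinear equations, One-point methods, Global convergence, Real-rooted polynomials, Super-Halley method, Lower bounds**

## I. Introduction

Many computations, among them the symmetric eigenvalue problem, come down to an equation

$$f(x)=0 \tag{1}$$

where $f$ is a polynomial of degree $d$ with only real zeros. A one-point method [1] generates a sequence

$$x_{n+1}=F(x_n),\qquad n=0,1,2,\dots \tag{2}$$

where $F(x)$ is computed from $x$ and $f(x),\dots,f^{(k)}(x)$, and nothing else is remembered.

Newton's method has $k=1$. The usual methods with $k=2$ have the form [2]

$$F(x)=x-V(L)\frac{f(x)}{f'(x)},\qquad L=\frac{f(x)f''(x)}{f'(x)^2}. \tag{3}$$

They include the methods of Halley [3], Ostrowski [4], Laguerre [5] and Hansen–Patrick [6], and the super-Halley method [7]. Barrada, Benkhouya, Lahmer and Chana [8] enlarged the super-Halley weight repeatedly:

$$V_0(L)=\frac{2-L}{2(1-L)},\qquad V_{p+1}(L)=1+\frac L2V_p(L)^2. \tag{4}$$

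Under hypotheses that include $0\le L<1$ and the monotonicity of $F$, they proved monotone convergence at a speed that increases with $p$. They also asked why, from distant starting points, their third-order methods can outrun methods of higher order.

Behind this work lies a question that the order of convergence does not answer: *how fast can a one-point method be, counting from an arbitrary starting point?* The local problem is settled. The maximal order is $k+1$ [1], and the Kung–Traub bound for multipoint methods has recently been proved [9].

For the global problem, Newton's method started beyond the largest zero needs $O(d\log(1/\varepsilon))$ steps. The methods of Ostrowski and Laguerre replace $d$ by $\sqrt d$. Louis and Vempala [10] obtained $d^{1/k}$ with $k$ derivatives, and Anari et al. [11] proved related limits on locating the largest zero from $k$ coefficients. We know of no smaller power of $d$ for a one-point method, even when any zero is acceptable. Bisection on the sign of $f'/f$ has no dependence on $d$, but it stores a bracket and is not of the form (2).

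In this paper we show that the pattern $d,\ d^{1/2},\dots,d^{1/k}$ is not the true one. For methods given by algebraic formulas of bounded size, the best exponent $e_k$ satisfies

$$\frac{2}{k(k+1)}\le e_k\le\frac{12}{k(k+2)},\qquad k\ge3. \tag{5}$$

The upper bound comes from a new explicit family, which converges to some zero, not necessarily the largest. We also prove that no continuous weight in (3) improves on $\sqrt d$.

## II. Derivation of the new iterative process

### A. One-point methods and their cost

Let $\delta(x)$ be the distance from $x$ to the nearest zero of $f$. When $f(x)\ne0$, put

$$s_j(x)=\sum_r\frac1{(r-x)^j},\qquad j\ge0, \tag{6}$$

where $r$ runs over the zeros with multiplicity. We have $s_1=-f'/f$ and $s_{j+1}=s_j'/j$ for $j\ge1$. So knowing $s_1,\dots,s_k$ is the same as knowing $f'/f,\dots,f^{(k)}/f$.

A *$k$-method* is an iteration $F(x)=x+H(s_1(x),\dots,s_k(x))$ with

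$$H(ts_1,t^2s_2,\dots,t^ks_k)=t^{-1}H(s_1,\dots,s_k),\qquad t>0, \tag{7}$$

and $F(x)=x$ at the zeros of $f$. Such a method is unaffected by multiplying $f$ by a constant and by shifting or stretching the variable. The function $H$ may depend on $d$. For (3), we have $H=V(L)/s_1$ and $L=1-s_2/s_1^2$.

We call $H$ *algebraic of degree at most $q$* if there are nonzero real polynomials $P(s,y)$ and $Q(s)$, of degree at most $q$, such that $H$ is continuous and $P(s,H(s))=0$ on the set $\{Q\ne0\}\subset\mathbb R^k$. By cylindrical decomposition [12], this covers every finite formula made of arithmetic operations, real roots of polynomials and comparisons, with $H=0$ where the formula is meaningless. The number $q$ depends on the size of the formula, and not on the constants in it.

The *cost* of a sequence at accuracy $\varepsilon$ is the least $n$ for which some zero $\alpha$ satisfies $|x_\nu-\alpha|\le\varepsilon$ for all $\nu\ge n$. It is infinite if there is no such $n$. We write $T(H,d,\varepsilon)$ for the supremum of the cost over all $x_0\in[-1,1]$ and all $f$ of degree $d$ with all zeros in $[-1,1]$. In each lower bound below, the slow starting points fill an interval, so discarding exceptional starting points does not help.

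### B. The new family

For large $j$, the sum $s_j$ detects the nearest zeros. For small $j$, it detects large groups of zeros farther away. We compare each sum with a threshold and follow the dominant one, even if nearer zeros are passed on the way. The selection of a dominant term is borrowed from Wiman–Valiron theory [13].

Fix $k\ge3$ and $d\ge1$, and set

$$m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad \gamma=\frac3{(m+1)(m+2)}\le\frac{12}{k(k+2)},\qquad N=d^{\gamma}. \tag{8}$$

Define

$$D_i=N^{(m+2-i)/3}\ \ (1\le i<m),\qquad D_m=N,\qquad W_i=(D_{i+1}\cdots D_m)^2\ \ (0\le i\le m).$$

Adding exponents gives

$$W_m=1,\qquad W_0=d,\qquad 1\le D_i\le\sqrt d,\qquad D_i^2\le ND_{i+1}D_{i+2}\ \ (i\le m-2). \tag{9}$$

For $1\le i\le m$ and $R>0$, put

$$A_i(x,R)=s_{2i}(x)R^{2i}+D_i\,|s_{2i+1}(x)|\,R^{2i+1}. \tag{10}$$

Each $A_i$ increases strictly from $0$ to $\infty$ with $R$. Let $R(x)$ be the unique solution of

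$$\max_{1\le i\le m}A_i(x,R)/W_i=1.$$

The smallest index attaining this maximum is called the *active index*. At a zero of $f$, we put $R(x)=0$.

With $i$ the active index, $\eta=1/(8\sqrt d)$ and $\operatorname{sgn}0=1$, the new method $(J_k)$ is

$$H=\begin{cases}\operatorname{sgn}(s_3)\,|s_k|^{-1/k}&\text{if } s_3^2\ge(1-\eta)s_2^3,\\[1mm] \operatorname{sgn}(s_{2i+1})\,\dfrac{D_i\,R(x)}{2kN}&\text{otherwise.}\end{cases} \tag{11}$$

The first branch is the classical $k$th root step. It serves only to obtain the maximal order. Since $2m+1\le k$, formula (11) is a $k$-method, and it is algebraic of a degree bounded in terms of $k$ alone.

## III. Analysis of convergence

Throughout this section, $f$ is nonconstant, has degree at most $d$, and has only real zeros.

### A. Order of convergence

**Theorem 1.** *Near a simple zero $\alpha$, the method $(J_k)$ satisfies $F(x)-\alpha=O(|x-\alpha|^{k+1})$.*

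*Proof:* Put $e=\alpha-x$. By (6), $s_j=e^{-j}(1+O(e^j))$. Hence $s_3^2/s_2^3\to1$ as $e\to0$, and the first branch of (11) applies. It gives $H=e(1+O(e^k))$. ■

### B. Two lemmas

**Lemma 1.** *Let $f(x)\neq0$, let $R=R(x)$, and let $i$ be the active index. Then*

$$s_{2i+2}R^{2i+2}\ge\frac{W_i}{4D_i^2},\qquad R\le\delta(x)\le2\sqrt d\,R. \tag{12}$$

*Proof:* Rescale so that $R=1$. Then $s_{2i}\le W_i$ and $s_{2i-2}\le W_{i-1}=D_i^2W_i$. For $i=1$, the latter inequality says that $\deg f\le d$. By the Cauchy–Schwarz inequality,

$$W_i=s_{2i}+D_i|s_{2i+1}|\le\sqrt{s_{2i-2}s_{2i+2}}+D_i\sqrt{s_{2i}s_{2i+2}}\le2D_i\sqrt{W_is_{2i+2}}.$$

This is the first claim. Since $s_{2i+2}\le\delta^{-2}s_{2i}\le\delta^{-2}W_i$, it gives $\delta\le2D_i\le2\sqrt d$. Finally, $\delta^{-2m}\le s_{2m}\le W_m=1$. ■

The next lemma bounds the loss caused by passing a zero.

**Lemma 2.** *Let $j\ge2$ be even, $h>0$ and $r\ne x,x+h$. Put $a=1/(r-x)$ and $b=1/(r-x-h)$. Let $\chi=1$ if $|r-x|<h$, and $\chi=0$ otherwise. Then*

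$$b^j-a^j\ge jha^{j+1}-\chi\,(j+1)h^4a^{j+4}, \tag{13}$$

$$b^{j+1}-a^{j+1}\ge\tfrac12ha^{j+2}-\chi\,h^3\big(\tfrac32a^{j+4}+b^{j+4}\big). \tag{14}$$

*Proof:* Put $u=ha$. Then $b=a/(1-u)$, and $\chi=1$ exactly when $|u|>1$.

Suppose first that $u<1$. Convexity gives $(1-u)^{-j}\ge1+ju$, which implies (13). Moreover,

$$b^{j+1}-a^{j+1}=ha^{j+2}\varphi(u),\qquad\varphi(u)=\frac{(1-u)^{-j-1}-1}{u}.$$

As a difference quotient of an increasing convex function, $\varphi$ is positive and increasing, and $\varphi(-1)\ge\frac12$. This proves (14) for $-1\le u<1$. For $u<-1$, the left side of (14) is positive and the right side is negative.

Now suppose that $u>1$. Then $a^j(1+ju)\le(j+1)u^4a^j$ and $b^j>0$, which gives (13). Since $x<r<x+h$, both $a$ and $|b|$ exceed $1/h$. Therefore

$$a^{j+1}\le h^3a^{j+4},\qquad ha^{j+2}\le h^3a^{j+4},\qquad|b|^{j+1}\le h^3b^{j+4},$$

and (14) follows. ■

### C. Global convergence of the sequences $(J_k)$

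**Theorem 2.** *Let $k\ge3$, and let $f$ be a nonconstant polynomial of degree at most $d$ with only real zeros, of any multiplicities. From every $x_0\in\mathbb R$, the method $(J_k)$ converges to a zero $\alpha$ of $f$, and*

$$|x_n-\alpha|\le17k\sqrt d\;\delta(x_0)\exp\Big(-\frac{n}{33k^2d^{\gamma}}\Big). \tag{15}$$

*In particular, $T(J_k,d,\varepsilon)\le\lceil33k^2d^\gamma\ln(34k\sqrt d/\varepsilon)\rceil$ for $0<\varepsilon\le1$.*

*Proof:* Put $\beta=1/(32kN)$ and $\theta=(1+\beta)^{-1/k}$. Then

$$\tfrac12\le\theta\le e^{-1/(33k^2N)},\qquad1-\theta\ge\frac1{34k^2N}.$$

We shall show that every step $y=F(x)$ satisfies

$$R(y)\le\theta R(x),\qquad|y-x|\le17k\sqrt d\,\big(R(x)-R(y)\big). \tag{16}$$

We may assume that $f(x)\ne0$.

*First branch.* Rescale and reflect so that a nearest zero is $x+1$. Then $|s_3|\le s_2$, so the test in (11) gives $s_2\le1/(1-\eta)\le1+2\eta$. The other zeros therefore contribute at most $2\eta\le\frac14$ in absolute value to each of $s_2$, $s_3$ and $s_k$. Hence $s_3>0$, $s_k>0$ and $|H-1|\le2\eta$. By Lemma 1,

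$$R(y)\le\delta(y)\le2\eta\,\delta(x)\le\tfrac12R(x),\qquad|y-x|\le2\delta(x)\le4\sqrt d\,R(x).$$

These inequalities imply (16).

*Second branch.* Let $i$ be the active index and put $j=2i$. Rescale and reflect so that $R(x)=1$, $s_{j+1}(x)\ge0$ and $y=x+h$, where $h=D_i/(2kN)$. Since

$$h\le\frac{\sqrt d}{2kN}\le17k\sqrt d\,(1-\theta),$$

it suffices to prove $R(y)\le\theta$. We may assume that $f(y)\ne0$. We claim that

$$A_l(y,1)\ge(1+\beta)W_l\quad\text{for some }l. \tag{17}$$

The powers of $R$ in (10) are at most $k$, so (17) gives $A_l(y,\theta)\ge\theta^kA_l(y,1)\ge W_l$, as required.

To prove (17), add (13) to $D_i$ times (14) and sum over the zeros. Using $A_i(x,1)=W_i$, $s_{j+1}(x)\ge0$ and Lemma 1, we obtain

$$A_i(y,1)\ge W_i+\tfrac12D_ih\,s_{j+2}(x)-E\ge(1+2\beta)W_i-E, \tag{18}$$

where $E$ collects the terms containing $\chi$.

If $i\ge m-1$, then $D_i=N$ and $h<1\le\delta(x)$. Thus $E=0$, and (17) holds.

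If $i\le m-2$, then $k\ge7$ and $s_{j+4}(x)\le W_{i+2}$. If $s_{j+4}(y)\ge2W_{i+2}$, then (17) holds with $l=i+2$. Otherwise,

$$E\le h^3W_{i+2}\big((j+1)h+\tfrac72D_i\big)\le4D_ih^3W_{i+2}.$$

By (9), $W_{i+2}=W_i/(D_{i+1}D_{i+2})^2\le N^2W_i/D_i^4$. Hence

$$E\le\frac{W_i}{2k^3N}\le\beta W_i,$$

and (18) gives (17) with $l=i$. This completes the proof of (16).

It follows that $R(x_n)\le\theta^n\delta(x_0)$. The second inequality in (16) telescopes, so $(x_n)$ has a limit $\alpha$ with $|x_n-\alpha|\le17k\sqrt d\,R(x_n)$. By Lemma 1, $\delta(x_n)\to0$, so $\alpha$ is a zero. ■

With $k=\lceil\sqrt{\ln d}\,\rceil+3$, the factor $d^\gamma$ is bounded. Thus about $\sqrt{\ln d}$ derivatives suffice for a step count that is polynomial in $\log d$ and $\log(1/\varepsilon)$.

## IV. Principal advantage of the new family

### A. Methods that never pass a zero

Call a method *non-passing in degree $d$* if, for every real $x$ and every $f$ of degree $d$ with only real zeros, no zero lies strictly between $x$ and $F(x)$.

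For even $k$, an example is the root iteration $H=\operatorname{sgn}(s_1)s_k^{-1/k}$, which is Ostrowski's method when $k=2$. Its step length lies between $d^{-1/k}\delta(x)$ and $\delta(x)$. Its direction never changes, because $s_1$ increases between zeros. The distance to the zero ahead, divided by the distance to the zero behind, is initially at most $d$ and shrinks by a factor of at least $1+d^{-1/k}$ per step. If no zero lies behind, the distance ahead itself shrinks by that factor. So its cost is $O(d^{1/k}\log(d/\varepsilon))$. No non-passing method has a better exponent.

**Theorem 3.** *Let $k\ge2$ and $k'=2\lfloor k/2\rfloor$. There is $c_k>0$ such that, for all large $d$, every $k$-method that is non-passing in degree $d$ satisfies $T(H,d,1/5)\ge c_kd^{1/k'}$.*

*Proof:* Fix distinct $r_1,\dots,r_k\in[\frac12,1)$. Put $M=\lfloor(d-2)/k\rfloor$ and

$$f(z)=(z-1)^{d-kM}\prod_{j=1}^k(z-r_j)^M.$$

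Let $|x|\le\frac14$. The map $(a_1,\dots,a_k)\mapsto(\sum_ja_j^l)_{1\le l\le k}$ has a nonzero Vandermonde Jacobian at $a_j=1/(r_j-x)$. By the inverse function theorem and compactness, there is $\kappa>0$, independent of $x$ and $M$, with the following property. Any change in $(s_1,\dots,s_k)$ of at most $3\kappa M$ per coordinate can be cancelled by moving $r_1,\dots,r_k$ along the real line.

Put $t=(\kappa M)^{-1/k'}$, and move two of the zeros at $1$ to $x+t$ and $x-t$. Their contributions to the odd sums cancel. For large $M$, every $s_l$ with $l\le k$ therefore changes by at most $3\kappa M$. After cancelling this change, we have a polynomial with real zeros that has the same data at $x$ as $f$ and vanishes at $x\pm t$.

Hence $|H|\le t$ at these data. Starting from $|x_0|<\frac18$, the sequence for $f$ stays in $[-\frac14,\frac14]$ for $\lfloor1/(8t)\rfloor$ steps. ■

We have $\gamma<1/k'$ for $k=7$, $k=9$ and all $k\ge11$. For these $k$, the method $(J_k)$ beats every non-passing $k$-method by a power of $d$.

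### B. A limit for all algebraic methods

We now allow jumps and discontinuities. The first step is to find a box of data on which the method behaves regularly.

**Lemma 3.** *Given $k$ and $q$, there are $\omega>0$ and $K\ge1$ with the following property. Let $H$ be algebraic of degree at most $q$, and let $w_1,\dots,w_k>0$. Then on some closed cube $U\subset[1,2]^k$ of side $2\omega$, the function $u\mapsto H(w_1u_1,\dots,w_ku_k)$ is continuous. It either vanishes identically on $U$, or has constant sign there with $\max|H|\le K\min|H|$.*

*Proof:* Scaling the variables preserves degrees, so we may take all $w_j=1$. Write $P=\sum_lP_l(u)y^l$. Normalize $Q$ and each nonzero $P_l$ to have maximum modulus $1$ on $[1,2]^k$.

The normalized polynomials of degree at most $q$ form a compact set and are uniformly Lipschitz. Hence the product of our polynomials has maximum modulus at least some $c_0=c_0(k,q)>0$. At a point attaining this maximum, every factor has modulus at least $c_0$. Every factor then has modulus at least $c_0/2$ on a subcube $U$ whose side depends only on $k$ and $q$. In particular, $H$ is continuous on $U$.

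Let $\pi_l$ be the maximum modulus of the original $P_l$. If $u\in U$ and $y=H(u)\ne0$, the largest term of the vanishing sum $\sum_lP_l(u)y^l$ is at most $q$ times the second largest, in modulus. So $\ln|y|$ lies within $\ln(2q/c_0)$ of one of the at most $q^2$ numbers $\ln(\pi_l/\pi_{l'})/(l'-l)$. Since $H(U)$ is connected, the lemma follows. ■

**Theorem 4.** *Given $k\ge1$ and $q\ge1$, there are $c>0$ and $d_0$ such that, for $d\ge d_0$, every $k$-method that is algebraic of degree at most $q$ satisfies*

$$T(H,d,1/d)\ge c\,\frac{d^{2/(k(k+1))}}{(\ln d)^4}. \tag{19}$$

*Proof:* We build a polynomial on which the method sees almost the same data at many consecutive steps. Constants in $O(\cdot)$ depend only on $k$.

*Scales.* For $0\le j\le k$, put

$$\Lambda=d^{2/(k(k+1))},\qquad\rho_j=\Lambda^{k-j},\qquad w_j=\rho_j\rho_{j+1}\cdots\rho_k.$$

Then $w_0=d$ and $\rho_0\le d$. Apply Lemma 3 to $w_1,\dots,w_k$. Let $u$ be the centre of $U$, let $I$ be the compact interval of values taken by $H$ on the corresponding box, and put $\lambda=\min_{h\in I}|h|$. Thus $\lambda\le|h|\le K\lambda$ on $I$, where $\lambda=0$ is allowed. Set

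$$B=C\ln d,\qquad n=\lfloor\Lambda/(2KB^4)\rfloor,$$

where $C=C(k,q)$ is chosen below. We take $d$ large enough that $n\ge1$, $B>4k$ and $d>8K$.

Since the $\rho_j$ decrease, $w_j\rho_j^{j-l}\le w_l$ for $l>j$, and $w_j\rho_{j-1}^{j-l}\le w_l$ for $l<j$. Consequently,

$$B\rho_j\le t\le\rho_{j-1}/B\quad\Longrightarrow\quad w_jt^{j-l}\le w_l/B\qquad(0\le l\le k,\ l\ne j). \tag{20}$$

Call $j\in\{1,\dots,k\}$ *near* if $B^2\rho_j\le\lambda$, and *far* otherwise. Put $t_j=B\rho_j$ if $j$ is near and $t_j=\rho_{j-1}/B$ if $j$ is far. Let $\mu_j=\lceil u_jw_jt_j^j\rceil$. Since $t_j\ge B$, (20) gives

$$\sum_{j=1}^k\mu_jt_j^{-l}=w_l\big(u_l+O(1/B)\big),\qquad1\le l\le k. \tag{21}$$

*The polynomial.* For $h=(h_0,\dots,h_{2n-1})\in I^{2n}$, put $x_0=0$ and $x_{\nu+1}=x_\nu+h_\nu$. Let $f_h$ be the monic polynomial with the following zeros:

- for each far $j$, a zero of multiplicity $\mu_j$ at $t_j$;
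- for each near $j$ and each $0\le\nu\le2n$, a zero of multiplicity $\mu_j$ at $x_\nu+t_j$;
- enough zeros at $Z=2nK\lambda+B\rho_0$ to make the degree equal to $d$.

The last requirement can be met. A far index uses at most $3d/B$ zeros, by (20) with $l=0$. A near index has $t_j=(B/\Lambda)\rho_{j-1}$, so it uses at most $(2n+1)\cdot3dB/\Lambda\le3d/B$ zeros. All zeros and all $x_\nu$ lie in $[-Z,Z]$.

*The data.* Fix $\nu$ and $1\le l\le k$. If $j$ is far, then $|x_\nu|\le2nK\lambda\le t_j/B$. Its zeros contribute $\mu_jt_j^{-l}(1+O(1/B))$ to $s_l(x_\nu)$.

If $j$ is near, the zero at $x_\nu+t_j$ contributes exactly $\mu_jt_j^{-l}$. The steps have a common sign and length at least $\lambda\ge Bt_j$. So for $\nu'\ne\nu$, the zero at $x_{\nu'}+t_j$ is at distance at least $|\nu'-\nu|Bt_j/2$ from $x_\nu$. Together, these other zeros contribute at most

$$\mu_jt_j^{-l}\cdot\frac{4(1+\ln2n)}{B}$$

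in absolute value. The zeros at $Z$ contribute at most $d(B\rho_0)^{-l}\le w_l/B$. With (21), we get

$$s_l(x_\nu)=w_l\big(u_l+O(1/C)\big).$$

Choose $C$ so that this error is less than $\omega$. Then, for every $h$, the data at every $x_\nu$ lie in the interior of the box.

*The orbit.* The map

$$h\longmapsto\big(H(s_1(x_\nu),\dots,s_k(x_\nu))\big)_{0\le\nu<2n},$$

computed for $f_h$, sends $I^{2n}$ continuously into itself. By Brouwer's theorem it has a fixed point. For that $h$, the points $x_0,\dots,x_{2n}$ are iterates of the method on $f_h$.

If all indices are far, then $Z\le2Bd$ and $\delta(x_n)\ge t_k/2=\Lambda/(2B)$. Hence $\delta(x_n)/Z>1/d$. If some index is near, then $\lambda\ge B^2$, and

$$\frac{|x_{2n}-x_n|}Z\ge\frac{n\lambda}{2nK\lambda+Bd}\ge\min\Big(\frac1{4K},\frac B{2d}\Big)>\frac2d.$$

Divide the variable by $Z$, as (7) permits. In either case, no zero is within $1/d$ of both $x_n$ and $x_{2n}$, so the cost exceeds $n$. By continuity, the same holds for nearby starting points. ■

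**Corollary 1.** *For $k\ge3$, let $e_k$ be the infimum of the numbers $e$ for which there are $k$-methods $H_d$, algebraic of degree bounded independently of $d$, with $T(H_d,d,1/d)=O(d^e)$. Then (5) holds.*

*Proof:* Combine Theorems 2 and 4 with (8). ■

## V. Comparison with other methods

The comparisons below are proved worst-case bounds. No numerical experiments are reported.

### A. Comparison with third-order methods

Put $\sigma=s_1/\sqrt{s_2}$. When $\sigma\ge1$, we have $L=1-\sigma^{-2}\in[0,1)$. The next lemma shows that a large weight allows the iterates to hop along a row of zeros.

**Lemma 4.** *Let $V$ be continuous on $[0,1)$. Suppose that $\sigma_0\ge1$, $d\ge800\sigma_0^2$ and $|V(1-\sigma_0^{-2})|\ge50\sigma_0$. Then method (3) satisfies $T(H,d,1/20)\ge d/(80\sigma_0)$.*

*Proof:* Put $n=\lfloor d/(40\sigma_0)\rfloor$, $M=d-4n-1$ and $G=M/(4n)$. Then $n\ge19\sigma_0$ and $8\sigma_0\le G\le11\sigma_0$. Take

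$$f(z)=(z-3n)^M\prod_{j=-2n}^{2n}(z-j).$$

Let $-n\le j<n$ and $x=j+1-t$, with $0<t<1$. The zero at $3n$ contributes between $G$ and $2G$ to $s_1$, and at most $G/n\le1$ to $s_2$. The simple zeros other than $j$ and $j+1$ number between $n$ and $3n$ on each side of $x$. They contribute at most $1+\ln3$ in absolute value to $s_1$, and at most $\pi^2/3$ to $s_2$. Hence

$$G-3\le s_1-\frac1t+\frac1{1-t}\le2G+3,\qquad s_2\le\frac1{t^2}+\frac1{(1-t)^2}+5. \tag{22}$$

For $t\le\frac12$, this gives $s_1\ge1/t+3\ge\sqrt{s_2}$, so $\sigma\ge1$. At $t=\frac12$, it gives $\sigma>(G-3)/4>\sigma_0$. Also, $\sigma\to-1$ as $x\downarrow j$.

Let $y_j$ be the largest point of $(j,j+\frac12)$ at which $\sigma=\sigma_0$, and put $I_j=[y_j,j+1]$. Then $\sigma\ge1$ on $[y_j,j+1)$. Thus $F$ is continuous on $I_j$, and $F(j+1)=j+1$.

Since $s_1$ increases between zeros, $0<s_1(y_j)\le2G+3\le25\sigma_0$. The step at $y_j$ therefore has length at least $2$, and its sign does not depend on $j$. By the intermediate value theorem, $F(I_j)\supset I_{j\pm1}$, with that sign, whenever both intervals are defined.

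Taking successive preimages, as is usual in the real dynamics of Newton's method [14], we obtain an orbit with $x_\nu$ in the interior of $I_{\pm\nu}$ for $0\le\nu<n$. Nearby starting points behave in the same way. After dividing the variable by $3n$,

$$|x_{n-1}-x_{\lfloor n/2\rfloor}|\ge\frac{n/2-2}{3n}>\frac1{10}.$$

The cost is thus at least $\lfloor n/2\rfloor+1\ge d/(80\sigma_0)$. ■

**Theorem 5.** *Consider method (3) with $V$ continuous on $[0,1)$.*

*(a) There are absolute constants $c>0$ and $d_0$ such that $T(H,d,10^{-5})\ge c\sqrt d$ for $d\ge d_0$, even if $V$ depends on $d$.*

*(b) If $V$ is also rational and independent of $d$, there is $c_V>0$ such that $T(H,d,1/20)\ge c_Vd$ for all large $d$.*

*Proof:* (a) If $|V(1-\sigma^{-2})|\ge50\sigma$ for some $1\le\sigma\le\sqrt{d/800}$, apply Lemma 4. Otherwise, put $\mu=\lfloor d/3200\rfloor$ and $X=d/\mu\le6400$, and take $f(z)=z^\mu(z-X)^{d-\mu}$.

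On $[-1,0)$, we have $s_1\le2\mu/|x|$ and $s_2\ge\mu/x^2$. Since all zeros lie to the right, $1\le\sigma\le2\sqrt\mu\le\sqrt{d/800}$. Every step taken there is therefore shorter than $50/\sqrt{s_2}\le50/\sqrt\mu$. An orbit starting in $(-0.6,-0.4)$ remains in $(-0.85,-0.15)$ for $\lfloor\sqrt\mu/200\rfloor$ steps. Dividing the variable by $X$ proves (a).

(b) If $V$ has a pole at $1$, then $|V(1-\sigma^{-2})|/\sigma\to\infty$, and Lemma 4 applies with a fixed $\sigma_0$. Otherwise $V$ is bounded on $[0,1)$. On $f(z)=z^d$, each step then multiplies $x$ by $1-V(1-1/d)/d=1+O(1/d)$. ■

Ostrowski's weight $(1-L)^{-1/2}$ attains the exponent in (a). Part (b) applies to Newton's and Halley's methods and to every weight in (4). On $z^d$, the super-Halley method more than halves the error at each step, whatever the degree. Lemma 4 shows that the pole responsible for this speed also produces slow orbits on other polynomials.

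### B. Comparison with higher-order methods

Table I collects the exponents of $d$ in the worst-case number of steps, ignoring logarithmic factors.

**Table I: Exponents for methods using $k$ derivatives.**

| $k$ | 3 | 5 | 7 | 9 | 11 | 21 | 41 |
|---|---|---|---|---|---|---|---|
| Best non-passing method | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 | 1/20 | 1/40 |
| Method of [10], started beyond the largest zero | 1/3 | 1/5 | 1/7 | 1/9 | 1/11 | 1/21 | 1/41 |
| Upper bound for $(J_k)$, any starting point | 1/2 | 1/4 | 3/20 | 1/10 | 1/14 | 1/44 | 1/154 |
| Lower bound for algebraic methods | 1/6 | 1/15 | 1/28 | 1/45 | 1/66 | 1/231 | 1/861 |

## VI. Conclusion

For polynomials with real zeros, the best one-point methods with $k$ derivatives and an algebraic formula of bounded size take $d^{\Theta(1/k^2)}$ steps to reach accuracy $1/d$. The family $(J_k)$ has an exponent of this order, converges from every real starting point, and has order $k+1$ at simple zeros. For large $k$, such speed is possible only by passing over zeros. With two derivatives and a continuous weight, the exponent cannot go below $1/2$.

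The two bounds in (5) differ by a factor of less than six, and the exact value of $e_k$ remains open. For algebraic methods with two derivatives and discontinuous weights, our results place the best exponent between $1/3$ and $1/2$. The gain is asymptotic in $d$, and we have not studied rounding errors or multipoint methods.
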